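# A Sharp Converse to the Jensen Gap Bound for Continuous Functions of Sample Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds show that the Jensen gap of a sample mean is small when the function is nearly affine at the mean. This paper proves a converse. Let $f$ be continuous on $\mathbb R^d$, fix a point $\mu$, and let $s>d/2$. Suppose that the gap for $N$ samples is $O(N^{-s})$ for every distribution on $d+1$ points with mean $\mu$. Then, at small distance $r$ from $\mu$, the function differs from an affine function by $O\big((r/\log(1/r))^{s-d/2}\big)$. The bound is sharp, including the logarithm, even if the rate holds for every distribution with mean $\mu$ and a finite moment of order $2s+2$. In particular, $N^{-1-d/2}$ is the slowest power rate that forces a continuous function to be differentiable at $\mu$.

## 1. Introduction

Jensen's inequality gives the sign of $\mathbb E[f(X)]-f(\mathbb E[X])$ for convex $f$. The size of this difference, the Jensen gap, matters for nonconvex functions too. If $\bar X_N$ is the average of $N$ independent copies of $X$ and $\mu=\mathbb E[X]$, then

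$$\mathcal J_N(f,X)=\mathbb E[f(\bar X_N)]-f(\mu)$$

is the bias of $f(\bar X_N)$ as an estimator of $f(\mu)$.

With this application in mind, Gao, Sitharam and Roitberg [5] bounded the gap using the growth of $f$ and the moments $\sigma_q=(\mathbb E|X-\mu|^q)^{1/q}$. A distinctive feature of their bounds is that they require regularity of $f$ only at the point $\mu$. An elementary case illustrates this. Write

$$f_a(x)=f(x)-f(\mu)-a\cdot(x-\mu).$$

This shift does not change the gap. If $|f_a(x)|\le M|x-\mu|^{2s}$, then every bounded $X$ with mean $\mu$ satisfies

$$|\mathcal J_N(f,X)|\le M\,\mathbb E|\bar X_N-\mu|^{2s}=O(N^{-s}).\tag{1.1}$$

We ask how much of this growth condition is necessary. *If the gap is $O(N^{-s})$ for all bounded distributions with one fixed mean, how close to affine must $f$ be at that mean?*

A heuristic suggests the answer. For a lattice distribution in $\mathbb R^d$, the sample mean has atoms of mass about $N^{-d/2}$, spaced $1/N$ apart. An oscillating bump of height $h$ and width $w$ is therefore detected at $N\approx1/w$, where it contributes about $hw^{d/2}$. This allows $h\approx w^{s-d/2}$. To be hidden by cancellation at all much larger sample sizes, the bump has to lie at distance at least of order $w\log(1/w)$ from $\mu$. Our main results confirm the bound that this predicts.

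### 1.1. Contribution and Comparison

For $s>d/2$, put

$$\gamma=s-\frac d2,\qquad \omega(r)=\left(\frac{r}{\log(e+1/r)}\right)^{\gamma}.$$

In the following summary, $f$ is continuous, all distributions have mean $\mu$, and constants in rates may depend on the distribution.

- If the gap is $O(N^{-s})$ for every distribution on $d+1$ points, then $f_a(x)=O(\omega(|x-\mu|))$ for some $a$ (Theorem 2.1).
- This bound is attained by a function whose gap is $O(N^{-s})$ whenever $\sigma_{2s+2}<\infty$ (Theorem 3.1).
- The rate $N^{-d/2}$ for all bounded distributions forces no modulus of continuity. Neither does any power rate that is assumed only for bounded distributions with a density (Proposition 3.3).
- The optimal bound in Theorem 2.1 becomes $|x-\mu|^{2s-d}$ if $f$ has a supporting hyperplane at $\mu$, and $|x-\mu|^{2s}$ if $f$ is convex (Proposition 3.4).

The closest earlier converse results that we know concern Bernstein polynomials, whose error is $\mathcal J_N(f,X)$ for Bernoulli $X$. Berens and Lorentz [2] characterized power rates by second differences of $f$. Totik [11] showed that the supremum of the error over all means is comparable to the second Ditzian–Totik modulus at $N^{-1/2}$; see [6] for statistical consequences. Bajšanski and Bojanić [1] showed that an error $o(1/N)$ throughout an interval forces $f$ to be affine there.

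These results let the mean vary over an interval. Here it is fixed, and no uniformity over distributions is assumed. The answer is then different: for $d=1$ and $1/2<s<1$, the classical interior exponent $2s$ is replaced by $s-1/2$ with a logarithmic gain.

Volkov [12] recently gave examples showing that the smoothness assumed in asymptotic expansions for sample means cannot be lowered in general. Our question concerns the regularity that every function with a given rate must have.

**Example 1.1.** Smooth functions have gap $O(1/N)$ for bounded $X$. On the line, this rate forces a continuous $f$ to satisfy $|f(x)-f(\mu)|=O\big(\sqrt{r/\log(1/r)}\big)$, where $r=|x-\mu|$, and nothing better. For $d\ge2$ it forces no modulus of continuity.

**Example 1.2.** Let $d=1$, $\mu=0$, $\alpha>0$ and $f(x)=|x|^\alpha\cos\Theta(|x|)$. Here $\Theta$ is any continuous function on $(0,\infty)$ that tends to infinity at $0$. Every shift $f_a$ changes sign, so the lower bounds of [5] and [7] cannot separate the gap from zero. Theorem 2.1 gives a centered two-point distribution with $\limsup_N N^{\alpha+1/2}|\mathcal J_N|=\infty$, however fast $f$ oscillates.

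Two ideas in the proof have classical precedents. Smoothness is deduced from errors of lattice sums in converse theorems for the trapezoidal rule [9]. The Gaussian integral with a complex center in Step 5 is a form of the Bargmann transform.

## 2. First Main Result: The Converse Bound

We first prove the bound, and discuss its tightness in Section 3.

**Theorem 2.1.** *Let $s>d/2$. Suppose that $f:\mathbb R^d\to\mathbb R$ and $\mu\in\mathbb R^d$ satisfy the following conditions:*

1. *$f$ is continuous.*
2. *$\mathcal J_N(f,X)=O(N^{-s})$ for each $X$ with mean $\mu$ that takes $d+1$ affinely independent values.*

*Then there are $a\in\mathbb R^d$ and $M<\infty$ such that, for $x$ near $\mu$,*

$$|f(x)-f(\mu)-a\cdot(x-\mu)|\le M\,\omega(|x-\mu|).$$

*Proof.* Assume $\mu=0$ and $f(0)=0$. Multiply $f$ by a continuous cutoff equal to $1$ near $0$. By Hoeffding's inequality, this changes each gap in condition 2 by an exponentially small amount. We will later subtract linear functions, so we use only the global bound $|f(y)|\le C(1+|y|)$.

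Write $\varphi_\Sigma$ for the centered normal density with covariance $\Sigma$, and $\varphi=\varphi_I$. For centered $X$, let $D_X$ be the differential operator $\mathbb E(X\cdot\nabla)^3$.

**Step 1: Local uniformity.** Let $Y_p$ take the value $0$ with probability $p_0=1-\sum_{i=1}^dp_i>0$, and the $i$th coordinate vector with probability $p_i>0$. For an invertible matrix $A$, put $X_{p,A}=A(Y_p-p)$. Its gap is

$$J_N(p,A)=\sum_{k\in\mathbb Z^d}b_{N,k}(p)\,f(A(k/N-p)),$$

where $b_{N,k}(p)$ is the multinomial probability, taken to be zero for inadmissible $k$. The closed sets

$$\{(p,A):|J_N(p,\pm A)|\le mN^{-s}\text{ for all }N\},\qquad m=1,2,\dots,$$

cover the parameter space. By Baire's theorem, the union of their interiors is dense. Call the points of this union, and the corresponding variables, *good*.

The operators $D_X$, where $X=X_{p,A}$ has covariance $I$, span all homogeneous operators of order three with constant coefficients. Otherwise some nonzero homogeneous cubic $Q$ would satisfy $\mathbb E Q(X)=0$ for all these $X$. The atom of mass $p_i$ has norm $\sqrt{1/p_i-1}$. Rotate the atom of mass $p_0$ into the direction of a given unit vector $e$, and let $p_0\to0$ with $p_1=\dots=p_d$. Then $\sqrt{p_0}\,\mathbb E Q(X)\to Q(e)$, so $Q=0$, a contradiction.

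Among the parameters with covariance $I$, we can therefore choose nonempty relatively open sets $\mathcal U_1,\dots,\mathcal U_n$ such that any selection $X_i\in\mathcal U_i$ gives a basis $(D_{X_i})$. The map $(\Sigma,X)\mapsto\Sigma^{1/2}X$, with $\Sigma$ positive definite and $\operatorname{Cov}X=I$, is a homeomorphism onto the parameter space. Hence, for each $i$, the set of $\Sigma$ for which $\Sigma^{1/2}\mathcal U_i$ contains a good point is open and dense.

Choose $\Sigma$ in the intersection of these sets, and replace $f$ by $f\circ\Sigma^{1/2}$. This does not affect the conclusion. We now have good variables $X_1,\dots,X_n$ with covariance $I$ for which $(D_{X_i})$ is a basis.

**Step 2: Lattice sums.** Put $u=(k-Np)/\sqrt N$. Uniformly in $k$, and locally uniformly in $p$,

$$N^{d/2}b_{N,k}(p)=\Big(1-\frac{D_{Y_p-p}}{6\sqrt N}\Big)\varphi_{\operatorname{Cov}Y_p}(u)+O(N^{-1}e^{-c|u|^2}),\tag{2.1}$$

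$$|\partial_p^\nu b_{N,k}(p)|\le C_\nu N^{(|\nu|-d)/2}e^{-c|u|^2}.\tag{2.2}$$

To check (2.1), put $u_0=-\sum_{i\ge1}u_i$. For $|u|\le N^{1/6}$, Stirling's formula expresses the left side as

$$\varphi_{\operatorname{Cov}Y_p}(u)\left[1+\frac1{\sqrt N}\sum_{i=0}^d\Big(\frac{u_i^3}{6p_i^2}-\frac{u_i}{2p_i}\Big)+O\Big(\frac{1+|u|^6}{N}\Big)\right],$$

which is (2.1). For larger $|u|$, Hoeffding's inequality and Gaussian decay put all terms within the stated error.

To check (2.2), perturb $p$ by a complex vector of size $O(N^{-1/2})$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ shows that $|b_{N,k}|$ grows by a factor at most $e^{C(1+|u|)}$. Now apply (2.1) and Cauchy's estimates.

Fix a compact neighborhood $P\times\mathcal A$ of a good point on which $|J_N|\le CN^{-s}$. Let $W\ge0$ be smooth, nonzero and supported inside $P$, and define

$$V_N(u)=N^{-d/2}\sum_k(Wb_{N,k})\big(k/N-u/\sqrt N\big).$$

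The sum has $O(N^d)$ nonzero terms. By (2.2), $|\partial^\nu V_N(u)|\le C_\nu e^{-c|u|^2}$. By (2.1), $V_N\ge c>0$ on any fixed ball once $N$ is large.

For $x\in\mathbb R^d$ and $A\in\mathcal A$, let $y_l=x+Al/N$ and $p^{(j)}=j/N-A^{-1}x$, with $l,j\in\mathbb Z^d$. The substitution $j=k-l$ gives

$$\sum_l f(y_l)V_N(\sqrt N A^{-1}y_l)=N^{-d/2}\sum_jW(p^{(j)})J_N(p^{(j)},A)=O(N^{-\gamma}),\tag{2.3}$$

uniformly in $x$ and $A$. Averaging $x$ over a cell of the lattice gives

$$\frac{N^d}{|\det A|}\int f(y)V_N(\sqrt N A^{-1}y)\,dy=O(N^{-\gamma}).\tag{2.4}$$

**Step 3: Point values are averages at scale $1/N$.** We claim that, for large $N$ and $|x|\le N^{-1/2}$,

$$f(x)=\int f(x+v/N)\,\kappa_{N,x}(v)\,dv+O(N^{-\gamma}),\tag{2.5}$$

where the functions $\kappa_{N,x}$ form a bounded subset of the Schwartz space.

We average the difference of (2.3) and (2.4) over lattices through $x$. Fix a smooth nonzero function $\chi_1\ge0$ of the matrix $R$, supported where $R^{-1}\in\mathcal A$. Put $u(v)=\sqrt Nx+v/\sqrt N$, and define the signed measure

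$$\Lambda(dv)=\int\chi_1(R)V_N(Ru(v))\Big(\sum_l\delta_{R^{-1}l}(dv)-|\det R|\,dv\Big)dR.$$

Then $\int f(x+v/N)\,\Lambda(dv)=O(N^{-\gamma})$. All partial derivatives of

$$\Phi(R,u)=\chi_1(R)\,|\det R|\,V_N(Ru)$$

are bounded uniformly in $N$.

A fixed small ball about $0$ contains no point $R^{-1}l$ with $l\ne0$. On this ball, $\Lambda$ consists of the density $-\int\Phi(R,u(v))\,dR$ and an atom at $0$ of mass

$$m=\int\chi_1(R)V_N(\sqrt NRx)\,dR\ge c.$$

Away from $0$, Poisson summation shows that $\Lambda$ has density

$$\sum_{n\in\mathbb Z^d\setminus\{0\}}\int\Phi(R,u(v))\,e^{2\pi i\,n\cdot Rv}\,dR.$$

The phase is linear in $R$, with gradient of norm $2\pi|n||v|$. Integration by parts in $R$ bounds the derivative $\partial_v^\nu$ of the $n$th term by $C_{\nu,h}|n|^{|\nu|}(|n||v|)^{-h}$ for every $h$. Thus $\Lambda-m\delta_0$ has a density with uniformly bounded Schwartz seminorms. Dividing by $m$ proves (2.5).

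Formula (2.5) remains valid after any linear function is subtracted from $f$, because the gaps do not change.

**Step 4: Centered Gaussian averages.** The rest of the proof is an induction on an exponent. Suppose that

$$f(y)=O(|y|^\beta)\quad(y\to0),\qquad 0\le\beta\le\gamma.\tag{2.6}$$

This holds initially with $\beta=0$. It implies $|f(\delta z)|\le C\delta^\beta(1+|z|)^{\beta+1}$ for $0<\delta\le1$.

Let $X=X_{p,A}$ be near a good point, with covariance $\Sigma$. Average $J_N(p',\pm A)$ over $p'\in p+[0,1/N)^d$. In the $k$th term, substitute $u=\sqrt N(k/N-p')$. The resulting cubes tile $\mathbb R^d$, and replacing $p'$ by $p$ in the expansion (2.1) stays within its error term. Therefore

$$\int f(z/\sqrt N)\Big(1\mp\frac{D_X}{6\sqrt N}\Big)\varphi_\Sigma(z)\,dz=O(N^{-s}+N^{-1-\beta/2}).$$

Add and subtract these two estimates, and take $X=\Sigma^{1/2}X_i$ with $X_i$ from Step 1. The corresponding operators remain a basis for $\Sigma$ near $I$. Uniformly for such $\Sigma$, and for $|\nu|\in\{0,3\}$, we obtain

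$$G_\nu(\Sigma):=\int f(\delta z)\,\partial^\nu\varphi_\Sigma(z)\,dz=O(\delta^{2s-1}+\delta^{\beta+1})=O(\delta^{\beta+\eta_0}).\tag{2.7}$$

Here $\eta_0=\min(1,\gamma)$, and we used $2s-1\ge\beta+\gamma$.

So far $\delta=N^{-1/2}$. For general small $\delta$, take $N=\lceil\delta^{-2}\rceil$ and replace $\Sigma$ by $N\delta^2\Sigma$. After shrinking the neighborhood of $I$, (2.7) thus holds for all $0<\delta\le1$.

**Step 5: Shifted and modulated Gaussian averages.** The function $G_\nu$ is holomorphic in the $d(d+1)/2$ entries of $\Sigma$ on a small fixed polydisc about $I$. It is bounded there by $C\delta^\beta$.

We use the following case of the two-constants theorem [10]. There is an absolute $\vartheta\in(0,1)$ such that a holomorphic function on the unit disc, bounded by $1$ there and by $\varepsilon\le1$ on $(-1,1)$, is bounded by $\varepsilon^\vartheta$ on $|z|\le1/2$. Apply this to one entry at a time. On the polydisc of half the radius,

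$$|G_\nu|\le C\delta^{\beta+2\eta},\qquad 2\eta=\eta_0\vartheta^{d(d+1)/2}.$$

The number $\eta$ does not depend on $\beta$.

Consider the entire function $U(\zeta)=\int f(\delta z)\varphi(z-\zeta)\,dz$ on $\mathbb C^d$. We have

$$\partial_t\varphi_{I+t\zeta\zeta^T}=\tfrac12(\zeta\cdot\nabla)^2\varphi_{I+t\zeta\zeta^T}.$$

Cauchy's estimates on $|t|\le c/|\zeta|^2$ therefore give

$$|(\zeta\cdot\nabla)^{2n}\partial^\nu U(0)|\le C\delta^{\beta+2\eta}\,n!\,(C|\zeta|^2)^n,\qquad n\ge0,\quad|\nu|\in\{0,3\}.$$

These bounds control every Taylor term of $U$ except the linear one. Since $n!/(2n)!\le1/n!$, summation yields

$$|U(\zeta)-\nabla U(0)\cdot\zeta|\le C\delta^{\beta+2\eta}e^{C|\zeta|^2}.$$

To handle the linear term, put $a(\delta)=\delta^{-1}\nabla U(0)=\nabla(f*\varphi_{\delta^2I})(0)$. The heat equation gives

$$a'(\delta)=\delta^{-2}\nabla\Delta U(0)=O(\delta^{\beta+2\eta-2}).$$

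Set $a=\lim_{\delta\to0}a(\delta)$ if $\beta+2\eta>1$, and $a=0$ otherwise. In either case, $\delta|a(\delta)-a|=O(\delta^{\beta+\eta})$.

Replace $f(y)$ by $f(y)-a\cdot y$. This subtracts $\delta a\cdot\zeta$ from $U$. Evaluating at $\zeta=x/\delta+i\theta$, we obtain, for all $x,\theta\in\mathbb R^d$ and $0<\delta\le1$,

$$\left|\int f(x+\delta z)\varphi(z)e^{i\theta\cdot z}\,dz\right|\le C\delta^{\beta+\eta}\exp\big(C_0(|x|^2/\delta^2+|\theta|^2)\big).\tag{2.8}$$

**Step 6: Improving the exponent.** Put $B=2\gamma+1$, and write $\kappa=\kappa_{N,x}$. Obtain $\kappa_0$ by multiplying $\widehat\kappa(\xi)$ by $\chi_0(\xi/K)$, where $\chi_0$ is smooth, supported in the unit ball, and equal to $1$ near $0$. Since the kernels are bounded in the Schwartz space, we can fix $K$ so that, for all sufficiently large $L$ and all these kernels,

$$\int\big|\kappa(v)-\kappa_0(v)e^{-|v|^2/(2L)}\big|(1+|v|)^B\,dv\le\frac12.\tag{2.9}$$

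Next fix $\varepsilon>0$ with $C_0(1+K^2)\varepsilon\le\eta/4$. For small $r=|x|>0$, choose

$$N=\lceil\varepsilon r^{-1}\log(1/r)\rceil,\qquad L=Nr,\qquad\delta=r/\sqrt L.$$

Then $r\le N^{-1/2}$, $N^{-\gamma}\le C\omega(r)$, and $L=\varepsilon\log(1/r)+O(r)$. Expand $\kappa_0$ by Fourier inversion, substitute $v=\sqrt Lz$, and apply (2.8) with $\theta=\sqrt L\xi$. This gives

$$\left|\int f(x+v/N)\kappa_0(v)e^{-|v|^2/(2L)}\,dv\right|\le CL^{d/2}r^{\beta+\eta}e^{C_0(1+K^2)L}\le Cr^{\beta+\eta/2}.\tag{2.10}$$

Let $\Omega(r)=\omega(r)+r^{\beta+\eta/2}+r^B$. This function is increasing, and $\Omega(\lambda r)\le\lambda^B\Omega(r)$ for $\lambda\ge1$. For $t>0$, the number

$$S_t=\sup_{y\ne0}\frac{|f(y)|}{\Omega(|y|)+t}$$

is finite. Since $|x+v/N|\le r(1+|v|)$, formulas (2.5), (2.9) and (2.10) give, for small $r$,

$$|f(x)|\le C\Omega(r)+\tfrac12S_t\,(\Omega(r)+t).$$

Here $C$ is independent of $t$. After enlarging $C$, the inequality holds for all $r$, because $f$ grows at most linearly. Hence $S_t\le2C$. Letting $t\to0$ gives

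$$f(x)=O\big(\omega(|x|)+|x|^{\beta+\eta/2}\big)\quad(x\to0).$$

If $\beta+\eta/2>\gamma$, the theorem follows. Otherwise (2.6) holds with $\beta+\eta/2$ in place of $\beta$, and we repeat Steps 4–6. Since $\eta$ is fixed, finitely many repetitions suffice. ∎

**Corollary 2.2.** *Under the conditions of Theorem 2.1 with $s\ge1+d/2$, the function $f$ is differentiable at $\mu$.*

Indeed, $\omega(r)=o(r)$. At $s=1+d/2$, this relies on the logarithm.

## 3. Second Main Result: Tightness

Testing against many more distributions does not improve Theorem 2.1.

**Theorem 3.1.** *Let $s>d/2$. There is a continuous, compactly supported $f$, smooth away from $\mu$, with the following properties:*

1. *$\mathcal J_N(f,X)=O(N^{-s})$ for every $X$ with mean $\mu$ and $\sigma_{2s+2}<\infty$.*
2. *$\limsup_{x\to\mu}|f_a(x)|/\omega(|x-\mu|)>0$ for every $a\in\mathbb R^d$.*

*In particular, no rate $N^{-s}$ with $s<1+d/2$ forces differentiability.*

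Take $\mu=0$. We build $f$ from oscillating bumps, which can be defined for every $s>0$.

Put $q=2s+2$. The Fuk–Nagaev inequality [8, Corollary 1.8] states that i.i.d. centered real variables $Z_i$ with variance $\tau$ satisfy, for $y>0$,

$$\mathbb P\Big(\sum_{i=1}^NZ_i\ge y\Big)\le C_qN\,\mathbb E|Z_1|^q\,y^{-q}+\exp\Big(-\frac{c_qy^2}{N\tau}\Big).\tag{3.1}$$

The positive constants depend only on $q$. Fix $K\ge1$ with $\max(e^{-c_qK/18},e^{-K/32})\le16^{-s}$. Let $e_j$ be the unit vector in the direction $(1,(\log j)^{-1},\dots,(\log j)^{1-d})$, and put

$$w_j=4^{-j},\qquad L_j=Kj,\qquad r_j=L_jw_j,\qquad x_j=r_je_j.$$

Choose a real Schwartz function $\rho$ on $\mathbb R$ with $|\rho|\le\rho(0)=1$ and with $\widehat\rho$ supported in $2\le|\xi|\le3$. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Writing $v=te_j+v^\perp$ with $v^\perp\perp e_j$, define

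$$\psi_j(v)=\rho(t)\,e^{-t^2/(2L_j)}\,\chi(2t/L_j)\,\chi(|v^\perp|),\qquad g_j(y)=\psi_j\Big(\frac{y-x_j}{w_j}\Big).$$

Then $|g_j|\le g_j(x_j)=1$, and $g_j$ is supported in the cylinder

$$\mathcal C_j=\{y:r_j/2\le y\cdot e_j\le3r_j/2,\ |y^\perp|\le w_j\}.$$

We use only $j\ge j_0$, with $j_0$ large enough that these cylinders are disjoint and lie in $\{y_1>0\}$.

**Lemma 3.2.** *If $\mathbb E[X]=0$ and $\sigma_{2s+2}<\infty$, then*

$$|\mathbb E g_j(\bar X_N)|\le C\big(N^{-s}+N^{-d/2}(1+Nw_j)^{-s}\big),$$

*with $C$ independent of $j$ and $N$. The second term can be omitted if the characteristic function $\phi$ of $X$ satisfies Cramér's condition $\limsup_{|t|\to\infty}|\phi(t)|<1$.*

*Proof.* Each $g_j$ vanishes near $0$, so (3.1) gives the bound $O(N^{-s})$ for each fixed $j$. We may therefore discard finitely many $j$, depending on $X$.

For every $b\ne0$, we have $|b\cdot e_j|\ge c_b(\log j)^{1-d}$ for large $j$. Thus $L_j|b\cdot e_j|\to\infty$, and the hyperplane $b^\perp$ meets only finitely many cylinders. This settles the case where the covariance $\Sigma$ of $X$ is singular.

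Assume that $\Sigma$ is invertible, and drop the index $j$. Put $\tau=(e^T\Sigma^{-1}e)^{-1}$, which lies between two positive constants independent of $j$.

*Case 1: $Nw^2L\ge\tau$.* Let $b=\tau\Sigma^{-1}e$. Then $b\cdot e=1$ and $\operatorname{Var}(b\cdot X)=\tau$. For large $j$, we have $b\cdot y\ge r/3$ on the cylinder. Also $Nr^2\ge\tau L$. By (3.1) and the choice of $K$,

$$\begin{aligned}|\mathbb E g(\bar X_N)|&\le CN(Nr)^{-q}+e^{-c_qNr^2/(9\tau)}\\&\le CN^{1-q/2}+Ce^{-c_qL/18}(Nr^2)^{-s}\le CN^{-s}.\end{aligned}$$

*Case 2: $Nw^2L<\tau$.* Put $T=Nw$. Fourier inversion gives

$$|\mathbb E g(\bar X_N)|\le C\int|\widehat\psi(\xi)|\,|\phi(\xi/T)|^N\,d\xi.$$

The functions $\psi_j$ are bounded in the Schwartz space. Choose $t_0>0$ such that $|\phi(t)|\le e^{-t^T\Sigma t/4}$ for $|t|\le t_0$. We cover the domain of integration by three regions.

First let $|\xi\cdot e|\le1$. Multiplying $\rho$ by the Gaussian convolves $\widehat\rho$ with a normal density of variance $1/L$, and the result is $O(e^{-L/2})$ on $[-1,1]$. The cutoff $\chi(2t/L)$ changes this by $O(e^{-L/32})$. The transverse factor has an integrable Fourier transform, so this region contributes $O(e^{-L/32})$.

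Next let $|\xi\cdot e|>1$ and $|\xi|\le t_0T$. Cauchy–Schwarz gives $\xi^T\Sigma\xi\ge\tau(\xi\cdot e)^2$, so

$$|\phi(\xi/T)|^N\le e^{-\tau/(4Nw^2)}\le e^{-L/4}.$$

These two regions together contribute at most $Ce^{-L/32}\le Cw^{2s}\le CN^{-s}$.

Finally let $|\xi|>t_0T$. Under Cramér's condition, $\sup_{|t|\ge t_0}|\phi(t)|<1$, and this contribution is exponentially small in $N$. In general, we use the bound

$$\int_Q|\phi(t)|^N\,dt\le CN^{-d/2}\quad\text{for every unit cube }Q.\tag{3.2}$$

To prove it, take a product $H$ of tent functions, centered at $0$ and supported in $|t|\le t_0$. Then $\widehat H\ge0$. Since $|\phi|^{2n}$ is a characteristic function, every $z\in\mathbb R^d$ satisfies

$$\int H(t-z)|\phi(t)|^{2n}\,dt\le\int H(t)|\phi(t)|^{2n}\,dt=O(n^{-d/2}).$$

Taking $n=\lfloor N/2\rfloor$ and a bounded number of translates proves (3.2).

Substitute $\xi=Tt$ and sum over a tiling by unit cubes. The last region contributes at most

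$$CN^{-d/2}\,T^d\sum_Q\ \sup_{t\in Q,\ |t|>t_0}|\widehat\psi(Tt)|\le CN^{-d/2}(1+T)^{-s},$$

by the uniform rapid decay of $\widehat\psi$. ∎

*Proof of Theorem 3.1.* Take $f=\sum_{j\ge j_0}w_j^\gamma g_j$. It is continuous, compactly supported, and smooth away from $0$. By Lemma 3.2,

$$|\mathcal J_N(f,X)|\le CN^{-s}\sum_j\left(w_j^\gamma+\frac{(Nw_j)^\gamma}{(1+Nw_j)^s}\right).$$

Since $0<\gamma<s$ and $w_j$ is geometric, the sum is bounded uniformly in $N$.

Moreover, $f(x_j)=w_j^\gamma\asymp\omega(r_j)$ and $f(-x_j)=0$. For every $a$, we have $f_a(x_j)+f_a(-x_j)=w_j^\gamma$, which proves property 2. ∎

### 3.1. Tightness of the hypotheses

The same bumps show that Theorem 2.1 needs $s>d/2$. They also show that its discrete distributions cannot be replaced by distributions with a density, since these satisfy Cramér's condition.

**Proposition 3.3.** *Let $s>0$, and let $m(r)>0$ tend to $0$ as $r\to0$. There is a continuous, compactly supported $f$ such that*

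$$\limsup_{x\to\mu}\frac{|f_a(x)|}{m(|x-\mu|)}=\infty\quad\text{for every }a,$$

*while $\mathcal J_N(f,X)=O(N^{-\min(s,d/2)})$ for all $X$ with mean $\mu$ and $\sigma_{2s+2}<\infty$. If $X$ also satisfies Cramér's condition, the gap is $O(N^{-s})$.*

*Proof.* Choose increasing indices $j_n$ with $m(r_{j_n})\le4^{-n}$, and put $f=\sum_n2^{-n}g_{j_n}$. Lemma 3.2 gives both rates. Evaluation at $\pm x_{j_n}$ gives the first assertion. ∎

Continuity is needed as well. Take $d=1$ and $\mu=0$, and let $f$ be the indicator of a sequence that tends to $0$ and is linearly independent over $\mathbb Q$. The sample means of a finitely supported distribution lie in a finite-dimensional rational vector space, which contains only finitely many terms of the sequence. Every such centered distribution therefore has an exponentially small gap.

### 3.2. The converse bound for convex functions

The examples above depend on cancellation. A supporting hyperplane prevents it, and convexity makes the growth condition in (1.1) necessary near $\mu$.

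**Proposition 3.4.** *Assume the conditions of Theorem 2.1.*

1. *If $f_a\ge0$ near $\mu$, then $f_a(x)=O(|x-\mu|^{2s-d})$.*
2. *If $f$ is convex near $\mu$ and $a$ is a subgradient at $\mu$, then $f_a(x)=O(|x-\mu|^{2s})$.*

*Neither $O$ can be replaced by $o$, even if the rate holds for all bounded $X$ with mean $\mu$.*

*Proof.* After a shift and a cutoff, assume $\mu=0$ and $f\ge f(0)=0$. For small $x\ne0$, put $N=\lfloor|x|^{-2}\rfloor$. Keeping only the term $l=0$ in (2.3) gives $f(x)\le CN^{-\gamma}$, which proves part 1.

By (2.4), the average of $f$ over $|y|\le2N^{-1/2}$ is $O(N^{-s})$. If $f$ is convex near $0$, then $f(x)$ is at most its average over the ball of radius $N^{-1/2}$ about $x$. This proves part 2. The convex function $|x|^{2s}$ shows that part 2 is tight, by (1.1).

For tightness of part 1, take

$$f(y)=\sum_{j\ge j_0}r_j^{2\gamma}\,\chi(|y-x_j|/r_j^2).$$

For large $j_0$, the $j$th term is supported in $\mathcal C_j$, so singular covariances are handled as in Lemma 3.2.

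Let $X$ be bounded and centered, with invertible covariance. Esseen's concentration bound [4] says that a sum of $n$ copies of $X$ lies in any given unit ball with probability at most $Cn^{-d/2}$. Split the sample into two halves. If $|\bar X_N-x_j|\le r_j^2$, one half-sum has norm at least $Nr_j/4$. Given that half-sum, the other must lie in a ball of radius $Nr_j^2$. The bounds of Hoeffding and Esseen therefore give

$$\mathcal J_N(f,X)\le CN^{-s}\sum_j(Nr_j^2)^\gamma(1+Nr_j^2)^d\,e^{-cNr_j^2}=O(N^{-s}),$$

since $r_{j+1}/r_j\to1/4$. Finally, $f(x_j)=|x_j|^{2s-d}$. ∎

## 4. Further Discussion, Conclusion and Open Problems

The proof combines two ways in which sample means detect a function. Their atoms determine point values from averages at scale $1/N$, up to an error $N^{d/2-s}$. Their Gaussian approximation, with the first Edgeworth correction [3], controls averages at scale $r/\log(1/r)$ at distance $r$ from the mean. Equating the two scales gives $\omega$.

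For continuous $f$ and $s>d/2$, the rate $O(N^{-s})$ for all bounded distributions with mean $\mu$ has the following optimal consequences.

| Additional assumption | Bound on $\lvert f_a\rvert$ at small distance $r$ |
|---|---|
| None | $O\big((r/\log(1/r))^{s-d/2}\big)$ |
| Supporting hyperplane at $\mu$ | $O(r^{2s-d})$ |
| Convexity | $O(r^{2s})$ |

The last bound is also sufficient for the rate. The first two are not, as $f(x)=|x-\mu|^{2s-d}$ shows, and we have not characterized all functions with a given rate.

Two questions remain open. We do not know whether, for continuous $f$, the rate $O(N^{-s})$ for distributions on $d+1$ points implies the same rate for all bounded distributions with that mean. We also do not know the smallest moment order that can replace $2s+2$ in Theorem 3.1.

## References

[1] B. Bajšanski and R. Bojanić, A note on approximation by Bernstein polynomials, *Bull. Amer. Math. Soc.* 70 (1964), 675–677.

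[2] H. Berens and G. G. Lorentz, Inverse theorems for Bernstein polynomials, *Indiana Univ. Math. J.* 21 (1972), 693–708.

[3] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[4] C. G. Esseen, On the Kolmogorov–Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete* 5 (1966), 210–216.

[5] X. Gao, M. Sitharam and A. E. Roitberg, Bounds on the Jensen gap, and implications for mean-concentrated distributions, *Aust. J. Math. Anal. Appl.* 16 (2019), no. 2, Art. 14; arXiv:1712.05267.

[6] J. Jiao, Y. Han and T. Weissman, Bias correction with jackknife, bootstrap, and Taylor series, arXiv:1709.06183.

[7] J. G. Liao and A. Berg, Sharpening Jensen's inequality, *Amer. Statist.* 73 (2019), 278–281.

[8] S. V. Nagaev, Large deviations of sums of independent random variables, *Ann. Probab.* 7 (1979), 745–789.

[9] Q. I. Rahman and G. Schmeisser, Characterization of the speed of convergence of the trapezoidal rule, *Numer. Math.* 57 (1990), 123–138.

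[10] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995, Section 4.3.

[11] V. Totik, Approximation by Bernstein polynomials, *Amer. J. Math.* 116 (1994), 995–1018.

[12] O. Volkov, Sharp simultaneous asymptotic expansions for sample-mean operators from natural exponential families, arXiv:2611.28165.
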